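# Explicit Explore-Exploit with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the number of episodes needed for model-based reinforcement learning when the model misfit matrices have rank $d$. With $A$ actions, horizon $H$, per-step rewards in $[0,1]$ and a finite model class $\mathcal M$, it is $\Theta(dA^2H^4\log(|\mathcal M|/\delta)/\epsilon^2)$, under mild conditions on the parameters. Our algorithm explores through model disagreement and needs neither the rewards nor the rank to do so. On MDPs with transitions of rank $K$, the same algorithm uses $O(KAH^3\log(|\mathcal M|/\delta)/\epsilon^2)$ episodes. This saves a factor of $H$ over the best earlier bound we know of, and we prove that it is also optimal.

## 1 Introduction

How much experience does an agent need if all it knows is a class of models containing the true dynamics? The $E^3$ algorithm [13] gave a polynomial answer for small state spaces. Henaff [8] extended it to large state spaces by exploring where the surviving models disagree. The main theorem of that paper finds an $\epsilon$-optimal policy with probability $1-\delta$ from

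$$\tilde O\!\left(\frac{d^2A^4H^5}{\epsilon^2}\log\frac{|\mathcal M||\Pi|}{\delta}\right)$$

episodes, where $d$ is the rank of the model misfit matrices and $\Pi$ is the policy class. Later methods based on optimism achieve smaller exponents [1, 14, 21], but we know of no matching lower bound for them. For low-rank MDPs, a central example, the known upper and lower bounds differ by a factor of $H\log|\mathcal M|$ [1, 4].

This paper closes both gaps. In the table, each entry multiplies $\log|\mathcal M|/\epsilon^2$, and all results are scaled to per-step rewards in $[0,1]$.

| | Misfit rank $d$ | Transitions of rank $K$ |
|---|---|---|
| Henaff [8], up to logarithms | $d^2A^4H^5$ | $K^2A^4H^5$ |
| Agarwal and Zhang [1], in expectation | $dA^2H^4$ (implicit, see Section 5) | $KAH^4$ |
| **Upper bound (Theorem 1)** | $dA^2H^4$ | $KAH^3$ |
| **Lower bound (Theorem 2)** | $dA^2H^4$ | $KAH^3$ |

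One algorithm attains both upper bounds, with high probability and with no hidden logarithms. It is not told the rank, and it decides for itself when to stop. Its data suffice for every reward function at once.

The algorithm rests on two ideas. Models gain weight for disagreeing with the rest of the ensemble, which takes the place of optimism. The exploratory random action is also placed at the steps where the models are predicted to diverge, which saves the factor of $H$.

## 2 Algorithm

We use the setting of [8]. The state space $\mathcal S$ is standard Borel, and the action set $\mathcal A$ has $A$ elements. An episode starts from a state $s_0$ with known distribution. For $h=1,\dots,H$, the agent picks $a_{h-1}$ and observes $s_h\sim P_{M^\star}(\cdot\mid s_{h-1},a_{h-1})$. States may record the time step. The reward function $R^\star:\mathcal S\to[0,1]$ is known, and a policy $\pi$ has value $v_\pi=\mathbb E\sum_{h=1}^HR^\star(s_h)$.

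The agent is given a finite model class $\mathcal M$ and a policy class $\Pi$, which may be infinite. Let $p_M(s'\mid s,a)$ be the density of model $M$ with respect to the average of the kernels in $\mathcal M$. Let $P_M^\pi$ be the law of the whole trajectory under $M$ and $\pi$, and write $P_\star^\pi=P_{M^\star}^\pi$. We use the distances

$$\mathrm{TV}(P,Q)=\tfrac12\int|p-q|,\qquad \mathrm{hel}^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$

Both $\mathrm{TV}$ and $\mathrm{hel}$ are metrics, and $\mathrm{TV}^2\le2\,\mathrm{hel}^2$.

The algorithm keeps a distribution $\mu$ over $\mathcal M$. The *disagreement* of a model with this ensemble is

$$D(M)=\max_{\pi\in\Pi}\ \mathbb E_{M'\sim\mu}\,\mathrm{TV}(P_M^\pi,P_{M'}^\pi),$$

and $\pi_M$ denotes a maximizing policy. Both depend on $\mu$, and computing them uses no samples.

Each episode carries out an *experiment* $(\pi,h)$ with $h\in\{0,\dots,H\}$, which assigns a likelihood $\ell(M)$ to every model.

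- If $h=0$, follow $\pi$ throughout and set $\ell(M)=\prod_{i=1}^Hp_M(s_i\mid s_{i-1},a_{i-1})$.
- If $h\ge1$, follow $\pi$ up to $s_{h-1}$, draw $a_{h-1}$ uniformly, and set $\ell(M)=p_M(s_h\mid s_{h-1},a_{h-1})$.

**Algorithm 1** $(\mathcal M,\Pi,\epsilon,\delta)$

1. Set $\alpha=\epsilon/(2H)$, $L=\log(2|\mathcal M|/\delta)$, and $\Lambda(M)=1$ for all $M$.
2. For epochs $j=1,2,\dots$:
   1. Set $\lambda=2^{-j}$ and $n=2^j\lceil8L/\alpha\rceil$. Reset $\mu$ to uniform.
   2. Repeat $n$ times:
      - Draw $M\sim\mu$ and $h\sim\texttt{ChooseStep}(M,\mu)$. Run the experiment $(\pi_M,h)$.
      - For all $M'$, multiply $\Lambda(M')$ by $\ell(M')$ and multiply $\mu(M')$ by $e^{\lambda D(M')}\sqrt{\ell(M')}$. Renormalize $\mu$.
   3. Let $\mathcal M_j=\{M:\Lambda(M)\ge e^{-L}\max_{M'}\Lambda(M')\}$.
   4. If $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le\alpha$ for all $M,M'\in\mathcal M_j$ and $\pi\in\Pi$, pick any $\tilde M\in\mathcal M_j$. Halt and return a policy $\pi_{\rm exploit}\in\Pi$ of maximal value in $\tilde M$.

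## 3 Sample Complexity Analysis

### 3.1 Algorithm Instantiation

It remains to specify `ChooseStep`. For two models and a trajectory, define

$$e_h^{M,M'}=\mathrm{hel}^2\big(P_M(\cdot\mid s_{h-1},a_{h-1}),P_{M'}(\cdot\mid s_{h-1},a_{h-1})\big),\qquad f_h^{M,M'}=e_h^{M,M'}\,\mathbf 1\Big\{\sum_{i<h}e_i^{M,M'}<1\Big\}.$$

Thus $f_h$ counts local disagreement only until one unit has accumulated. In particular, $\sum_hf_h^{M,M'}\le2$ on every trajectory.

**Algorithm 2** $\texttt{ChooseStep}(M,\mu)$

1. For $1\le h\le H$, compute $g_h(M)=\mathbb E_{M'\sim\mu}\,\mathbb E_{P_{M'}^{\pi_M}}\big[f_h^{M,M'}\big]$.
2. Set $q_M(h)=g_h(M)/\sum_ig_i(M)$. If the sum is zero, take $q_M$ uniform.
3. With probability $1/3$ each, return $0$, a uniform element of $\{1,\dots,H\}$, or a draw from $q_M$.

As in [8], we assume realizability and exact planning, here for our own planning objectives.

**Assumption 1.** $M^\star\in\mathcal M$, and some optimal policy $\pi^\star$ for $M^\star$ lies in $\Pi$.

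**Assumption 2.** The maxima over $\Pi$ are attained, and all quantities in Algorithms 1 and 2 are computed exactly.

### 3.2 Structural Complexity Measures

**Definition 1.** For $1\le h\le H$, let $s$ be distributed as $s_{h-1}$ under $P_\star^\pi$, and let $a$ be uniform. The *misfit* [8] and the *Hellinger misfit* of $M$ are

$$\mathcal W(\pi,M,h)=\mathbb E\,\mathrm{TV}\big(P_M(\cdot\mid s,a),P_{M^\star}(\cdot\mid s,a)\big),$$

$$\mathcal B(\pi,M,h)=\mathbb E\,\mathrm{hel}^2\big(P_M(\cdot\mid s,a),P_{M^\star}(\cdot\mid s,a)\big).$$

Let $W_h$ and $B_h$ be the corresponding $\Pi\times\mathcal M$ matrices. We also set $\mathcal B(\pi,M,0)=\mathrm{hel}^2(P_M^\pi,P_\star^\pi)$.

**Definition 2.** The *split rank* of an entrywise nonnegative matrix $X$ is the least value of $\sum_l\mathrm{rank}(X^l)$ over finite families of nonnegative matrices satisfying $\max_lX^l\le X\le\sum_lX^l$ entrywise. It never exceeds $\mathrm{rank}(X)$.

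From now on, $d\ge1$ bounds the rank of every $W_h$, so it is the parameter of [8]. Likewise, $k\ge1$ bounds the split rank of every $B_h$. The second parameter is small in all three examples of [8]. Proofs are in Appendix A.

**Proposition 1.** If $\mathcal S$ is finite, one can take $k=|\mathcal S|$.

**Proposition 2.** Suppose $P_{M^\star}(\cdot\mid s,a)=\sum_{i=1}^K\phi_i(s,a)\psi_i(\cdot)$ for bounded functions $\phi_i$ and finite signed measures $\psi_i$, which may vary with the step. Then one can take $d=k=K$.

**Proposition 3.** Suppose $\mathcal S=\mathcal O^m$ with $\mathcal O$ finite, and every model has the form $\prod_{l=1}^mP_{M,l}(s'[l]\mid s[\mathrm{pa}_l],a)$ with common parent sets $\mathrm{pa}_l$. Then one can take $k=\sum_l|\mathcal O|^{|\mathrm{pa}_l|}$.

### 3.3 Sample Complexity

Put

$$\Gamma=\min\{12\,dA^2H^2,\ 216\,kAH\}.$$

The first lemma says that when the ensemble disagrees, the next experiment separates a typical member from the truth. It is the only place where the ranks enter.

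**Lemma 1 (Disagreement Yields Information).** Fix $\mu$. Draw $M,M'\sim\mu$ independently and $h\sim\texttt{ChooseStep}(M,\mu)$. Then

$$\big(\mathbb E\,D(M)\big)^2\le\Gamma\ \mathbb E\,\mathcal B(\pi_M,M',h).$$

The second shows that the switch to exploitation is safe whenever it happens.

**Lemma 2 (Safe Exploitation).** Let $\mathcal E$ be the event that $\Lambda(M)\le e^L\Lambda(M^\star)$ for all $M$ at all times. Then $\Pr(\mathcal E)\ge1-\delta/2$. If $\mathcal E$ holds and the algorithm halts, then

$$\sup_{\pi\in\Pi}\mathrm{TV}(P_{\tilde M}^\pi,P_\star^\pi)\le\alpha\qquad\text{and}\qquad v_{\pi_{\rm exploit}}\ge v_{\pi^\star}-\epsilon.$$

Lemma 1 concerns an average over models, while the stopping rule concerns every plausible model. The factor $e^{\lambda D}$ connects the two. A model that fits the data and keeps disagreeing would gain more weight than the whole ensemble can hold.

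**Lemma 3 (Epoch Complexity).** Fix $j$ with $2^j\ge4\Gamma/\alpha$. The probability that $\mathcal E$ holds and the algorithm completes epoch $j$ without halting is at most $\delta/2$.

These lemmas give the upper bound.

**Theorem 1.** Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 halts after at most

$$\frac{576\,\Gamma H^2}{\epsilon^2}\log\frac{2|\mathcal M|}{\delta}=O\!\left(\frac{\min\{dA^2H^4,\ kAH^3\}}{\epsilon^2}\log\frac{2|\mathcal M|}{\delta}\right)$$

episodes, and its output satisfies $v_{\pi_{\rm exploit}}\ge v_{\pi^\star}-\epsilon$. On the same event, $\mathrm{TV}(P_{\tilde M}^\pi,P_\star^\pi)\le\epsilon/(2H)$ for all $\pi\in\Pi$.

Exploration never uses $R^\star$. By the last assertion, planning in $\tilde M$ is $\epsilon$-optimal within $\Pi$ simultaneously for all trajectory rewards with values in $[0,H]$.

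## 4 Matching Lower Bounds

Call a learner *$(\epsilon,\delta,T)$-successful* for $\mathcal M$ if, for every choice of $M^\star\in\mathcal M$, with probability at least $1-\delta$ it halts within $T$ episodes and returns an $\epsilon$-optimal policy. The learner knows $\mathcal M$ and $R^\star$. It may use randomized, history-dependent policies.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $A\ge3$, $H\ge64$, $3\le r\le2^{H/8}$ and $N\ge(rAH)^{10}$ be integers. Let $0<\epsilon\le H/1000$ and $0<\delta\le1/4$. For each statement below, there is a finite-state problem with $A$ actions, horizon $H$ and $|\mathcal M|\le N$ for which it holds.

**(a)** Whichever model is true, every $W_h$ has rank at most $r$, even when $\Pi$ contains all policies. Every $(\epsilon,\delta,T)$-successful learner has

$$T\ge c_0\,\frac{rA^2H^4}{\epsilon^2}\log\frac N\delta.$$

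**(b)** Every model has a time-homogeneous transition matrix of rank at most $r$. Every $(\epsilon,\delta,T)$-successful learner has

$$T\ge c_0\,\frac{rAH^3}{\epsilon^2}\log\frac N\delta.$$

So neither term in Theorem 1 can be improved by more than a constant. Moreover, misfit rank $r$ is harder than transition rank $r$ by a factor of order $AH$.

The reason for this separation is that total variation misfit treats a large error on two actions like a small error spread over all actions. In (a), we hide one rewarding corridor among many decoys. In a decoy the errors are spread out, and only one of them can be sampled per episode.

## 5 Related Work

Ranks of error matrices were introduced as complexity measures in [12, 16]. We take the misfit matrices and the principle of stopping when disagreement vanishes from [8], which also proposes encouraging disagreement within an ensemble as a future direction. Liu et al. [14] improve the dependence on witness rank using likelihood confidence sets and give a reward-free variant. Our stopping rule uses a confidence set of that kind. General frameworks covering such problems include [3, 7, 21], and [3] studies model estimation uniformly over policies.

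The closest upper bound is that of Agarwal and Zhang [1]. On our reward scale, their stated sample complexity gives $O(KAH^4\log|\mathcal M|/\epsilon^2)$ for low-rank MDPs. Their general theorem, combined with the trace inequality of [15], also yields $O(dA^2H^4\log|\mathcal M|/\epsilon^2)$ in expectation, for known $d$ and a fixed reward. We therefore do not claim the exponents in the first term of Theorem 1 as new. For that term, our contributions are the proof of optimality and a high-probability, reward-free guarantee that adapts to $d$ at constant cost. The second term improves their exponent of $H$.

Our weight update follows the tempered posteriors of [1, 3] and the feel-good device of Zhang [19], with disagreement replacing the predicted optimal value. Technical Lemma 2 is a stopped variant of Jayram's Hellinger chain rule [11] (see also [6]), and we prove it directly.

For low-rank MDPs [2], Cheng et al. [4] prove bounds that on our scale read $\Omega(KAH^3/\epsilon^2)$ and $\tilde O(K^2A(K^2+A)H^5/\epsilon^2)$. Huang et al. [9] obtain $\tilde O(K^3A^2H^5/\epsilon^2)$. Those algorithms use weaker computational oracles than ours. When each step has its own independent model class, their suppressed logarithm refers to one step, whereas $\log|\mathcal M|$ here and in [1] is the sum over steps. Low-rank MDPs can also be treated through coverability [18], but we have not found the rate of Theorem 1 in that literature.

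With returns normalized to $[0,1]$ and homogeneous dynamics, polynomial dependence on $H$ can be avoided if the features are known [20] or an eluder dimension is small [17]. In that normalization, Theorem 2(b) reads $\Omega(KAH\log(N/\delta)/\epsilon^2)$, so the dependence cannot be avoided with unknown features. Our constructions borrow trees and a waiting action from [5]. Their analysis uses the classical truncated second-moment method [10].

## 6 Conclusion

Exploration by disagreement attains the minimax sample complexity under low misfit rank and in low-rank MDPs, without knowing which case it faces. These results are statistical: like the idealized algorithm of [8], ours enumerates the model class. The lower bounds need a large state space and a polynomially large class, so they do not establish optimality for the tabular or factored subclasses. Whether the same rates can be reached with weaker computational oracles remains open.

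## A Proofs

### A.1 Decoupling and a Stopped Chain Rule

**Technical Lemma 1.** Let $X$ be a finite square matrix.

(i) If $X$ has rank at most $d$, then $\operatorname{tr}X\le\sqrt d\,\|X\|_F$ (see [15]).

(ii) If $X$ is nonnegative with split rank at most $k$, then $\sum_i\sqrt{X_{ii}}\le\sqrt{k\sum_{i,j}X_{ij}}$.

*Proof.* (i) The trace is at most the sum of the singular values, of which at most $d$ are nonzero. Apply Cauchy–Schwarz.

(ii) Take matrices $X^l$ as in Definition 2 and let $r_i=\sum_jX_{ij}$. Set $Q^l_{ij}=X^l_{ij}/r_i$ if $r_i>0$, and $Q^l_{ij}=0$ otherwise. Since $0\le X^l\le X$, the matrix $Q^l$ is nonnegative with row sums at most one. Its eigenvalues therefore have modulus at most one. At most $\mathrm{rank}(X^l)$ of them are nonzero, counted with multiplicity. Hence

$$\sum_{i:r_i>0}\frac{X_{ii}}{r_i}\le\sum_l\operatorname{tr}Q^l\le k.$$

Rows with $r_i=0$ have $X_{ii}=0$. Cauchy–Schwarz now gives $\sum_i\sqrt{X_{ii}}\le\sqrt{k\sum_ir_i}$. ∎

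Neither rank nor split rank increases when rows are selected or repeated, or when rows and columns are multiplied by nonnegative numbers. We use this below without comment.

**Technical Lemma 2.** For all $\pi,M,M'$,

$$\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le3\sqrt G,\qquad\text{where }G=\sum_{h=1}^H\mathbb E_{P_{M'}^\pi}\big[f_h^{M,M'}\big].$$

*Proof.* Write $P=P_{M'}^\pi$, $Q=P_M^\pi$ and $\bar P=(P+Q)/2$, and drop the superscripts on $e_h$ and $f_h$. Let $2\theta_h$ be the density of $P$ with respect to $\bar P$ on the history through $s_h$. Under $\bar P$, the sequence $\theta_h$ is a $[0,1]$-valued martingale with $\theta_0=1/2$. Revealing an action does not change this density, because both laws use $\pi$.

Condition on the history through $a_{h-1}$ and write $\theta=\theta_{h-1}$. Let $p,q$ be the next-state densities under $P,Q$, and let $u=\theta p+(1-\theta)q$. Then $\theta_h-\theta=\theta(1-\theta)(p-q)/u$. Cauchy–Schwarz gives $\theta(1-\theta)(\sqrt p+\sqrt q)^2\le u$. So the conditional second moment of the increment is

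$$\theta^2(1-\theta)^2\int\frac{(p-q)^2}{u}\le\theta(1-\theta)\int(\sqrt p-\sqrt q)^2\le2\theta e_h.$$

Let $\chi_h=\mathbf 1\{\sum_{i<h}e_i<1\}$, which is determined before $s_h$ is drawn. Put $S=\sum_h\chi_h(\theta_h-\theta_{h-1})$. Then $\mathbb E_{\bar P}S=0$ and

$$\mathbb E_{\bar P}S^2\le\sum_h\mathbb E_{\bar P}[2\theta_{h-1}f_h]=G.$$

Now split $\mathrm{TV}(P,Q)=\int(dP-dQ)_+=4\,\mathbb E_{\bar P}(\theta_H-\tfrac12)_+$ according to $\chi_H$.

On $\{\chi_H=1\}$ we have $\theta_H-\frac12=S$. This event contributes at most $4\,\mathbb E_{\bar P}S_+=2\,\mathbb E_{\bar P}|S|\le2\sqrt G$.

On $\{\chi_H=0\}$ we have $\sum_hf_h\ge1$. This event contributes at most $P(\chi_H=0)\le\min\{1,G\}\le\sqrt G$. ∎

### A.2 Main Results

**Proof of Propositions 1 and 2.** Row $\pi$ of $W_h$, and row $\pi$ of $B_h$, are linear functions of the law of $s_{h-1}$ under $P_\star^\pi$. For finite $\mathcal S$, these laws span a space of dimension at most $|\mathcal S|$. Under the hypothesis of Proposition 2, they lie in the span of $\psi_1,\dots,\psi_K$ when $h\ge2$, and they all coincide when $h=1$. ∎

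**Proof of Proposition 3.** Fix $(s,a)$ and let $b_l$ be the squared Hellinger distance between the $l$th factors of $M$ and $M^\star$. The squared distance between the products is $1-\prod_l(1-b_l)$, which lies between $\max_lb_l$ and $\sum_lb_l$. Put $X^l(\pi,M)=\mathbb E\,b_l$, with the expectation of Definition 1. Then $\max_lX^l\le B_h\le\sum_lX^l$. Each row of $X^l$ is linear in the law of $s_{h-1}[\mathrm{pa}_l]$, so $\mathrm{rank}(X^l)\le|\mathcal O|^{|\mathrm{pa}_l|}$. ∎

**Proof of Lemma 1.** Throughout, $M$ and $M'$ are independent draws from $\mu$, and sums over $h$ run from $1$ to $H$. Define

$$I_0=\mathbb E\,\mathcal B(\pi_M,M',0),\qquad I_u=\frac1H\sum_h\mathbb E\,\mathcal B(\pi_M,M',h),$$

$$J_h=\mathbb E\big[q_M(h)\,\mathcal B(\pi_M,M',h)\big],\qquad I_q=\sum_hJ_h.$$

The expectation on the right side of the lemma is $I=(I_0+I_u+I_q)/3$. Write $\bar D=\mathbb E\,D(M)$.

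*The bound in terms of $d$.* Couple the two trajectories maximally, one step at a time, and bound each action probability by one. This gives

$$\mathrm{TV}(P_M^\pi,P_\star^\pi)\le A\sum_h\mathcal W(\pi,M,h).$$

The triangle inequality through $P_\star^{\pi_M}$ and Jensen's inequality then give

$$\bar D\le\sqrt{2I_0}+A\sum_h\mathbb E\,\mathcal W(\pi_M,M,h).$$

Apply Technical Lemma 1(i) to the matrix with entries $\sqrt{\mu(M)\mu(M')}\,\mathcal W(\pi_M,M',h)$. Since $\mathcal W^2\le2\mathcal B$ by Jensen's inequality,

$$\mathbb E\,\mathcal W(\pi_M,M,h)\le\sqrt{2d\ \mathbb E\,\mathcal B(\pi_M,M',h)}.$$

Summing over $h$ yields $\bar D\le\sqrt{2I_0}+AH\sqrt{2dI_u}$. Therefore

$$\bar D^2\le(2+2dA^2H^2)(I_0+I_u)\le12\,dA^2H^2\,I.$$

*The bound in terms of $k$.* By Technical Lemma 2, Jensen's inequality and the definition of $q_M$,

$$D(M)\le3\sqrt{\textstyle\sum_hg_h(M)}=3\sum_h\sqrt{q_M(h)\,g_h(M)}.\tag{1}$$

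We next transfer $g_h$ to the true environment. Define

$$r_h(M)=\mathbb E_{M'}\int f_h^{M,M'}\Big(\sqrt{dP_{M'}^{\pi_M}}-\sqrt{dP_\star^{\pi_M}}\Big)^2.$$

Since $\sum_hf_h^{M,M'}\le2$, we have $\mathbb E\sum_hr_h(M)\le4I_0$. Minkowski's inequality, applied jointly in $M'$ and the trajectory, gives

$$\sqrt{g_h(M)}\le\sqrt{r_h(M)}+\sqrt{\mathbb E_{M'}\mathbb E_{P_\star^{\pi_M}}f_h^{M,M'}}.$$

The Hellinger triangle inequality gives $\sqrt{f_h^{M,M'}}\le\sqrt{e_h^{M,M^\star}}+\sqrt{e_h^{M',M^\star}}$. Also, $\mathbb E_{P_\star^\pi}e_h^{M,M^\star}\le A\,\mathcal B(\pi,M,h)$ for all $\pi$ and $M$. A second use of Minkowski's inequality yields

$$\sqrt{g_h(M)}\le\sqrt{r_h(M)}+\sqrt{A\,\mathcal B(\pi_M,M,h)}+\sqrt{A\,\mathbb E_{M'}\mathcal B(\pi_M,M',h)}.\tag{2}$$

Multiply (2) by $\sqrt{q_M(h)}$, sum over $h$, and average over $M$. We bound the three resulting terms.

- Since $\sum_hq_M(h)=1$, the first is at most $\sqrt{\mathbb E\sum_hr_h(M)}\le2\sqrt{I_0}$.
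- For the second, apply Technical Lemma 1(ii) to the matrix with entries $\mu(M)\,q_M(h)\,\mathcal B(\pi_M,M',h)\,\mu(M')$. These entries sum to $J_h$, so $\mathbb E\sqrt{q_M(h)\mathcal B(\pi_M,M,h)}\le\sqrt{kJ_h}$. The term is at most $\sum_h\sqrt{kAJ_h}\le\sqrt{kAHI_q}$.
- By Jensen's inequality, the third is at most $\sum_h\sqrt{AJ_h}\le\sqrt{AHI_q}$.

With (1), this gives $\bar D\le6\big(\sqrt{I_0}+\sqrt{kAHI_q}\big)$. Therefore

$$\bar D^2\le36(1+kAH)(I_0+I_q)\le216\,kAH\,I.\qquad∎$$

**Proof of Lemma 2.** In any experiment $(\pi,h)$ we have $\ell(M^\star)>0$ almost surely, and

$$\mathbb E\,\frac{\ell(M)}{\ell(M^\star)}\le1,\qquad\mathbb E\sqrt{\frac{\ell(M)}{\ell(M^\star)}}=1-\mathcal B(\pi,M,h).\tag{3}$$

For $h=0$, this holds because action probabilities cancel in the trajectory likelihood ratio. For $h\ge1$, condition on $(s_{h-1},a_{h-1})$.

Thus $\Lambda(M)/\Lambda(M^\star)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. A union bound gives $\Pr(\mathcal E)\ge1-\delta/2$.

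On $\mathcal E$, every $\mathcal M_j$ contains $M^\star$, so the stopping rule gives the total variation bound. Returns lie in $[0,H]$. Hence the value of each $\pi\in\Pi$ in $\tilde M$ is within $H\alpha=\epsilon/2$ of $v_\pi$, and the maximizer in $\tilde M$ is $\epsilon$-optimal. ∎

**Proof of Lemma 3.** Condition on the history at the start of epoch $j$, assuming that epoch is reached. Index its episodes by $t=1,\dots,n$, and define

$$w_t(M)=\frac1{|\mathcal M|}\prod_{i<t}e^{\lambda D_i(M)}\sqrt{\frac{\ell_i(M)}{\ell_i(M^\star)}},\qquad Z_t=\sum_Mw_t(M).$$

Then $Z_1=1$ and $\mu_t=w_t/Z_t$. Let $\bar D_t$ and $I_t$ be the quantities in the proof of Lemma 1 for $\mu_t$. Use (3), the bounds $1\le e^x\le1+2x$ on $[0,1]$, and Lemma 1 to get

$$\mathbb E\Big[\frac{Z_{t+1}}{Z_t}\,\Big|\,\text{past}\Big]\le1+2\lambda\bar D_t-I_t\le1+2\lambda\bar D_t-\frac{\bar D_t^2}\Gamma\le1+\lambda^2\Gamma.$$

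By Markov's inequality, $Z_{n+1}\le(2/\delta)e^{n\lambda^2\Gamma}$ except with probability $\delta/2$.

Suppose this bound and $\mathcal E$ both hold, and let $M\in\mathcal M_j$. The ratio $\Lambda(M)/\Lambda(M^\star)$ is at most $e^L$ at the start of the epoch and at least $e^{-L}$ at its end. Therefore $\prod_t\ell_t(M)/\ell_t(M^\star)\ge e^{-2L}$, and

$$\frac{e^{-L}}{|\mathcal M|}\exp\Big(\lambda\sum_tD_t(M)\Big)\le w_{n+1}(M)\le\frac2\delta e^{n\lambda^2\Gamma}.$$

Taking logarithms gives

$$\frac1n\sum_tD_t(M)\le\frac{2L}{n\lambda}+\lambda\Gamma\le\frac\alpha2.$$

For $M,M''\in\mathcal M_j$ and $\pi\in\Pi$, apply the triangle inequality through $M'\sim\mu_t$. It gives $\mathrm{TV}(P_M^\pi,P_{M''}^\pi)\le D_t(M)+D_t(M'')$ for every $t$. Averaging over $t$ bounds the left side by $\alpha$, so the algorithm halts. ∎

**Proof of Theorem 1.** Let $j$ be the least integer with $2^j\ge4\Gamma/\alpha$. By Lemmas 2 and 3, with probability at least $1-\delta$ the algorithm halts by epoch $j$ with the stated guarantees. Since $L/\alpha\ge1$, the number of episodes is at most

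$$2^{j+1}\lceil8L/\alpha\rceil\le\frac{16\Gamma}\alpha\cdot\frac{9L}\alpha=\frac{576\,\Gamma H^2L}{\epsilon^2}.\qquad∎$$

### A.3 Lower Bounds

Both constructions have the following form. There are $C$ *cells*, and the models are the pairs $M=(c,f)$, where $c$ is a cell and $f\in\{1,\dots,F\}$.

A state is a pair $(z,x)$ consisting of a *location* $z$ and a *context* $x=(x_M)_{M\in\mathcal M}$. Both are observed and take finitely many values. Under every model, the context is drawn afresh at each step from a fixed product distribution, independently of everything else.

Locations follow a perturbation of a reference kernel $P_0$:

$$P_M(z'\mid z,x,a)=P_0(z'\mid z,a)\big(1+\xi_c(z,a,z',x_M)\big),\qquad M=(c,f).$$

We require three conditions.

- **(C1)** $|\xi_c|\le1/2$, and $\xi_c(z,a,z',x_M)$ has mean zero over $x_M$ for all $z,a,z'$.
- **(C2)** $\sum_{z'}P_0(z'\mid z,a)\,\xi_c(z,a,z',x_M)^2\le\sigma_c(z,a)$ for all $x_M$.
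- **(C3)** $\sum_c\sum_{h=0}^{H-1}\sigma_c(z_h,a_h)\le\Sigma$ on every possible trajectory. In particular, $\sigma_c(z,a)\le\Sigma$ for every reachable $z$ and every $a$.

**Technical Lemma 3.** Let $C\ge8$ and $\delta\le1/4$. Suppose a procedure uses at most $T$ episodes and, under every model, outputs that model's cell with probability at least $1-\delta$. Then

$$T\ge\frac C{32\Sigma}\log\frac F{CHA\delta}.$$

*Proof.* A procedure without data cannot succeed, so we may assume it runs exactly $T\ge1$ full episodes. Write its transitions as $(z_i,x_i,a_i,z_i')$ for $i=1,\dots,TH$, and its output as $\hat c$. Let $\Pr_0$ and $\mathbb E_0$ refer to running it under the reference kernel.

Set $\rho=8T\Sigma/C$ and $S_c(i)=\sum_{j\le i}\sigma_c(z_j,a_j)$. By (C3), at most $C/8$ cells have $S_c(TH)>\rho$. Only one cell equals $\hat c$, and $1\le C/8$. By averaging, there is a cell $c$ for which the event

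$$E=\{S_c(TH)\le\rho,\ \hat c\ne c\}$$

has $\Pr_0(E)\ge3/4$. Fix this cell and define the stopped likelihood ratios

$$Z_f(i)=\prod_{j\le i}\Big(1+\mathbf 1\{S_c(j)\le\rho\}\,\xi_c\big(z_j,a_j,z_j',x_{j,(c,f)}\big)\Big),\qquad Z_f=Z_f(TH).$$

On $E$, the variable $Z_f$ is the full likelihood ratio of model $(c,f)$, and the output is wrong for that model. Hence

$$\mathbb E_0[Z_f\mathbf 1_E]\le\delta\quad\text{for every }f.\tag{4}$$

Condition on the history through $a_i$. The indicator in the $i$th factor is then determined. The perturbation $\xi$ has conditional mean zero, because $P_M$ is a probability kernel, and conditional second moment at most $\sigma=\sigma_c(z_i,a_i)$. So $Z_f(i)$ is a martingale.

The conditional mean of $(1+\xi)^2$ is at most $e^\sigma$. Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$, the conditional mean of $(1+\xi)^{-1}$ is at most $e^{2\sigma}$. The values of $\sigma$ at steps where the indicator is one sum to at most $\rho$. The corresponding exponential supermartingales therefore give

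$$\mathbb E_0Z_f(i)^2\le e^\rho,\qquad\mathbb E_0Z_f^{-1}\le e^{2\rho}.\tag{5}$$

By Cauchy–Schwarz, (4) and (5),

$$\tfrac9{16}\le{\Pr}_0(E)^2\le\mathbb E_0[Z_f\mathbf 1_E]\ \mathbb E_0[Z_f^{-1}]\le\delta e^{2\rho}.\tag{6}$$

Next consider the martingale $\bar Z(i)=F^{-1}\sum_fZ_f(i)$. The action $a_i$ may depend on the whole context, so we bound its contribution by a sum over all actions:

$$\mathbb E_0\big(\bar Z(i)-\bar Z(i-1)\big)^2\le\mathbb E_0\sum_a\sum_{z'}P_0(z'\mid z_i,a)\Big(\frac1F\sum_fZ_f(i-1)\,\xi_c\big(z_i,a,z',x_{i,(c,f)}\big)\Big)^2.$$

The coordinates of $x_i$ are independent of one another, of $z_i$, and of all the $Z_f(i-1)$. By (C1), the cross terms vanish. By (C2), (C3) and (5), the right side is at most $A\Sigma e^\rho/F$. Summing over $i$ gives

$$\mathrm{Var}_0\,\bar Z(TH)\le\frac{THA\Sigma e^\rho}F=\frac{CHA\rho e^\rho}{8F}\le\frac{CHAe^{2\rho}}{8F}.$$

On the other hand, averaging (4) over $f$ gives

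$$\tfrac14\ge\mathbb E_0[\bar Z(TH)\mathbf 1_E]\ge\tfrac34-\sqrt{\mathrm{Var}_0\,\bar Z(TH)}.$$

The variance is thus at least $1/4$, so $e^{2\rho}\ge2F/(CHA)$. Combining this with (6) yields $e^{4\rho}\ge F/(CHA\delta)$, which is the claim. ∎

In both constructions we will have $8\le C\le rA^2H^2$, and we take $F=\lfloor N/C\rfloor$. Then

$$\frac F{CHA}\ge\frac N{2C^2HA}\ge\frac N{(rAH)^5}\ge\sqrt N.$$

We will also show that an $\epsilon$-optimal policy determines the true cell, by a rule that does not depend on the model. Stop a successful learner after $T$ episodes and apply that rule, guessing arbitrarily if the learner has not halted or the rule selects no cell. Technical Lemma 3 then gives

$$T\ge\frac C{64\Sigma}\log\frac N\delta.\tag{7}$$

In both parts, set $\eta=40\epsilon/H\le1/25$.

**Proof of Theorem 2(a).** Let

$$m=\lfloor H/4\rfloor,\qquad p=\frac1{4m},\qquad\theta=\frac{2p\eta}{A-2},\qquad J=m^2(A-2)^2.$$

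There are $r-1$ *groups* of $J$ cells each, so $C=(r-1)J$. Since $m\ge16$ and $A\ge3$, we have $C\le2^{(m+1)/2}m^2A^2\le A^m$.

*Reference dynamics.* Locations record the time. The first $m$ actions descend a deterministic $A$-ary tree and select a cell $c'$, with every cell selectable. The agent then enters a corridor of $m$ locations belonging to $c'$. In the corridor there are two kinds of action.

- Two actions, named $+1$ and $-1$, lead to a winning location with probability $p$ and otherwise advance. Advancing past the end leads to a dead location.
- The other $A-2$ actions are *probes*. A probe leads to one of two dead locations, with probability $1/2$ each.

Winning and dead locations are absorbing, apart from the time index. The reward is one at the winning location at times $2m+1,\dots,H$, and zero elsewhere. A win is therefore worth $H-2m\ge H/2$.

*Models.* Each context coordinate $x_M=(\zeta_M,u_M)$ is uniform on $\{\pm1\}\times\{0,6,12\}$. In corridor $c'$, model $M=(c,f)$ has one of three types.

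- **Key**, if $c'=c$. Action $a=\pm1$ wins with probability $p(1+\eta a\zeta_M)$. A probe reaches the first dead location with probability $\frac12+5\theta\zeta_M$.
- **Decoy**, if $c'\ne c$ lies in the group of $c$. The actions $\pm1$ are unchanged. A probe reaches the first dead location with probability $\frac12+\theta u_M\zeta_M$.
- **Null**, otherwise. Nothing is changed.

*Misfit rank.* Fix $M^\star$, with cell $c^\star$. Let $Y(c',M)$ be the total variation distance between $M$ and $M^\star$ at a location of corridor $c'$, summed over actions and averaged over contexts. We measure it in units of $(A-2)\theta=2p\eta$.

For $M\ne M^\star$, the two models read independent context coordinates. For independent uniform signs $\zeta,\zeta'$ and numbers $u,u'\ge0$, we have $\mathbb E|u\zeta-u'\zeta'|=\max(u,u')$. This gives the following values.

| Types of the two models | $Y$ |
|---|---|
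| null, null | $0$ |
| decoy, null | $\mathbb E\,u=6$ |
| key, null | $1+5=6$ |
| decoy, decoy | $\mathbb E\max(u,u')=26/3$ |
| key, decoy | $1+\mathbb E\max(5,u)=26/3$ |

Suppose $c'\ne c^\star$, so that $M^\star$ is not of key type. For $M\ne M^\star$, the value $Y(c',M)$ is $0$, $6$ or $26/3$ according to whether neither, one or both of the two models have their cell in the group of $c'$. Also $Y(c',M^\star)=0$. So the row $Y(c',\cdot)$ depends only on the group of $c'$. Counting the row of $c^\star$, the matrix $Y$ has at most $r$ distinct rows.

All models agree outside the corridors, and the current context is independent of the current location. For any policy, row $\pi$ of $W_h$ is therefore a linear combination of rows of $Y$. Hence $\mathrm{rank}(W_h)\le r$.

*Conditions (C1)–(C3).* Each perturbation is odd in $\zeta_M$ and has magnitude at most $\max\{\eta,24\theta\}\le1/2$. This gives (C1).

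For (C2), take $\sigma_c=2p\eta^2$ for the actions $\pm1$ in corridor $c$, where the exact value is $p\eta^2/(1-p)$. Take $\sigma_c=576\theta^2$ for probes in the group of $c$, and $\sigma_c=0$ elsewhere.

A trajectory visits one corridor and makes at most one probe. Since $2pm\eta^2+576J\theta^2=\frac12\eta^2+144\eta^2$, condition (C3) holds with $\Sigma=145\eta^2$.

*Recovering the cell.* Under $M=(c,f)$, the best winning probability in corridor $c$ is $1-(1-p-p\eta)^m$, attained by always playing $\zeta_M$. In any other corridor it is $1-(1-p)^m$. The difference in value is at least

$$\frac H2\cdot mp\eta\,(1-2p)^{m-1}\ge\frac{H\eta}{16}=\frac{5\epsilon}2.$$

An $\epsilon$-optimal policy thus selects $c$ with probability at least $3/5$. The distribution of the selected cell does not depend on the model, so the policy determines $c$. By (7),

$$T\ge\frac{(r-1)m^2(A-2)^2}{64\cdot145\,\eta^2}\log\frac N\delta\ge c_0\frac{rA^2H^4}{\epsilon^2}\log\frac N\delta.\qquad∎$$

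**Proof of Theorem 2(b).** Let $m=\lfloor H/8\rfloor$, and let $b\ge0$ be the largest integer with $2^{b+1}+1\le r$. Then $2^b\ge r/5$ and $b\le H/8$.

*Reference dynamics.* The agent starts at the root of a binary tree of depth $b$. A location is either an absorbing win, an absorbing loss, or a tree node together with a label in $\{1,\dots,m\}$. The label is drawn uniformly and afresh at every step. The reward is $1$ at the win, $0$ at the loss, and $1/2$ at tree nodes.

At an internal node, action $0$ moves left and all other actions move right. At a leaf, action $0$ stays at the leaf. Every other action at a leaf is a *bet*, which wins or loses with probability $1/2$ each.

*Models.* Form $\lfloor(A-1)/2\rfloor$ disjoint pairs of bets, and give the two members of each pair the signs $+1$ and $-1$. A cell consists of a leaf, a label and a pair, so

$$C=2^bm\lfloor(A-1)/2\rfloor.$$

Each $x_M$ is a uniform sign. Under $M=(c,f)$, a bet of sign $a$ belonging to cell $c$ wins with probability $(1+\eta ax_M)/2$. Everything else is unchanged.

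These kernels do not depend on time. Each next-state distribution is a mixture of $2^{b+1}+1\le r$ fixed distributions, one for each node and one for each absorbing location. So every model has transition rank at most $r$.

Take $\sigma_c=\eta^2$ on bets belonging to $c$, and $\sigma_c=0$ elsewhere. An episode contains at most one bet, so (C1)–(C3) hold with $\Sigma=\eta^2$.

*Recovering the cell.* Let $\tau$ be the index of the state at which the agent bets, with $\tau=H$ if it never does. Define

$$y_c(\pi)=\mathbb E\big[(H-\tau)\,\mathbf 1\{\text{the bet belongs to }c\}\big].$$

These numbers do not depend on the model, and $\sum_cy_c(\pi)\le H$. Under $M=(c,f)$, every policy satisfies $v_\pi\le\frac H2+\frac\eta2y_c(\pi)$.

Consider the policy that walks to the leaf of $c$, waits for the label of $c$, and places the bet of that cell with sign $x_M$. It has $\mathbb E\tau\le b+m\le H/4$, so its value is at least $\frac H2+\frac\eta2\cdot\frac{3H}4$. Every $\epsilon$-optimal policy therefore has

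$$y_c(\pi)\ge\frac{3H}4-\frac{2\epsilon}\eta=\frac{3H}4-\frac H{20}>\frac H2.$$

At most one cell can satisfy this, so the policy determines $c$. By (7),

$$T\ge\frac C{64\eta^2}\log\frac N\delta\ge c_0\frac{rAH^3}{\epsilon^2}\log\frac N\delta.\qquad∎$$
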